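# Inference for Synthetic Control Methods with Spillover Effects and Many Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Dowd (2019) estimate treatment and spillover effects by fitting a synthetic control for every unit. They prove that the associated end-of-sample test is asymptotically valid when the number of units $N$ is fixed, and leave growing $N$ open. We determine how large $N$ can be. With $T$ pre-treatment periods and serially independent errors, the test is valid for any well-identified spillover structure if $N=o(T)$. It is valid for almost every placement of a bounded number of affected units if $\log N=o(T)$. Both thresholds are sharp, even in Gaussian panels. The weights need not be consistent or sparse. Nonstationary factors are allowed when the affected units' loadings are surrounded by those of other units. In a large exact factor model, the estimator is asymptotically as accurate as if the factors and loadings were known. Serial dependence is handled by omitting a short stretch of data before the treatment.

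## 1 Introduction

The synthetic control method compares a treated unit with a weighted average of other units (Abadie et al., 2010). If the treatment spills over to those units, the comparison is biased. Cao and Dowd (2019, hereafter CD) remove this bias when the effects lie in a known linear space. They fit a synthetic control for each unit and recover the effects from the resulting system of equations. Their Theorem 1 shows that the estimator is asymptotically unbiased. Their Theorem 3 shows that the $P$-test of Andrews (2003), applied to this estimator, has the correct asymptotic size.

Both theorems hold $N$ fixed and require consistent weights, whereas CD's application has 51 units and 19 pre-treatment years. In their Section S.2.1, CD list first-stage rates that would suffice for estimation with growing $N$. They leave open both the verification of these rates and the validity of the test. Their treatment of nonstationary factors is also restrictive. Their Condition CO asks every unit's loading to be a convex combination of the others. This fails whenever the loadings are distinct, as one sees from a loading of largest norm.

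The goal of this paper is to extend both theorems to large panels and to find where the extension ends. We obtain two thresholds. The test is valid when $N=o(T)$, and it can over-reject as soon as $N/T$ has a positive limit. If no unit is much more likely than average to be affected, the test remains valid when $\log N=o(T)$. Its size can tend to one as soon as $(\log N)/T$ has a positive limit. We also replace Condition CO by a condition that holds on an open set of loadings.

The rates suggested by CD already fail for white noise when $N\ge 2T$, so we take a different route, based on two observations. First, the entries of the weight matrix sum to $N$. A typical unit therefore receives bounded total weight, which limits how much the second stage can amplify overfitting. Second, a unit whose trend cannot be matched gives no weight to a donor in the interior of the loading hull. Its equation then drops out of the estimator.

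This paper contributes to three literatures. The first concerns inference for synthetic controls. Chernozhukov et al. (2021) allow many controls in a single constrained regression. Masini and Medeiros (2021) combine high dimension with nonstationarity under sparsity. Cattaneo et al. (2021) give prediction intervals that cover cointegrated data, and Liu and Xu (2026) use exchangeability across units. These papers assume uncontaminated controls. Their results do not cover an estimator that pools $N$ estimated equations, and pooling is the source of our first threshold.

The second concerns spillovers in panels. Di Stefano and Mellace (2024) use only the affected units' equations, and our results also give a valid test for that estimator. He et al. (2024) and Wei (2026) study unknown interference patterns. We follow CD in taking the structure as known.

The third concerns synthetic controls with many donors. Ferman (2021) shows that diffuse weights can remove the bias found by Ferman and Pinto (2021). We borrow his comparison with diffuse weights in Theorem 2, where we add spillovers, general factor paths and inference. The role of column sums under random assignment appears in Bottmer et al. (2024). Uniform bounds over $\ell_1$ balls are used as in Greenshtein and Ritov (2004).

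Section 2 describes the model and the procedure. Section 3 gives the main results. Section 4 discusses sharpness, alternative approaches and limitations. The Supplement contains the proofs.

## 2 Model Specification

### 2.1 Outcomes and spillover structure

We observe $N\ge2$ units in periods $1,\dots,T+1$. The vector of untreated outcomes is
$$Y_t(0)=\eta_t\mathbf 1+\nu+\mu\lambda_t+\varepsilon_t. \tag{1}$$
The time effects $\eta_t$ and unit effects $\nu$ are unrestricted. The factors $\lambda_t\in\mathbb R^F$ may be nonstationary. Their number $F\ge0$ is fixed, and the nonrandom matrix $\mu$ has rows $\mu_i'$. The stationary component $\varepsilon_t$ has covariance matrix $\Sigma$ and may contain any number of stationary factors.

We observe $Y_t=Y_t(0)$ for $t\le T$ and $Y_{T+1}=Y_{T+1}(0)+\alpha$. The effect vector is $\alpha=A\gamma$ for a known matrix $A$. The *affected set* $\mathcal E$ indexes the nonzero rows of $A$, and $k$ is a nonrandom bound on its size. The null hypothesis is $H_0:C\alpha=d$, where $CA$ has a fixed number $r$ of linearly independent rows. Without loss of generality, $A'A=I$ and $CAA'C'=I_r$.

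Limits are taken as $T\to\infty$. The model, including $N$ and $k$, may change with $T$. We write $e_i$ for the $i$th unit vector and $K$ for a constant that does not depend on $T$.

### 2.2 The estimator and the test

Fix a gap $g\ge0$ and use the first $n=T-g$ periods for fitting. The choice $g=0$ gives exactly CD's procedure. Let $\mathcal W^{(i)}=\{w\in\mathbb R_+^N:w_i=0,\ \mathbf 1'w=1\}$ and
$$(\hat a_i,\hat b_i)\in\underset{a\in\mathbb R,\ b\in\mathcal W^{(i)}}{\arg\min}\ \sum_{t=1}^n(y_{i,t}-a-Y_t'b)^2.$$
Ties are broken by minimizing $\|b\|$. Stack the estimates into $\hat a$ and $\hat B$, and put $\hat M=(I-\hat B)'(I-\hat B)$ and $\hat u_t=(I-\hat B)Y_t-\hat a$. The estimator is
$$\hat\alpha=\hat G\{(I-\hat B)Y_{T+1}-\hat a\},\qquad \hat G=A(A'\hat MA)^{-1}A'(I-\hat B)'.$$

Let $\Xi$ be a positive definite matrix, which may depend on the fitted weights and residuals. The level-$\tau$ test rejects when $P=(C\hat\alpha-d)'\Xi(C\hat\alpha-d)$ exceeds $\hat q$, the empirical $(1-\tau)$-quantile of
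$$(C\hat G\hat u_t)'\Xi(C\hat G\hat u_t),\qquad t=1,\dots,n.$$
The leave-one-out version recomputes $\hat G$ and $\hat u_t$ from a fit that omits period $t$.

Write $\hat W=C\hat G(I-\hat B)$, so that $\hat WA=CA$ and $\hat W\mathbf 1=0$. With bars denoting averages over $t\le n$,
$$C\hat\alpha-C\alpha=\hat W(Y_{T+1}(0)-\bar Y),\qquad C\hat G\hat u_t=\hat W(Y_t-\bar Y). \tag{2}$$

## 3 Estimation and Inference with Many Units

### 3.1 Assumptions

Let $\beta(g)$ be the supremum over $t$ of the total variation distance between the joint law of $(\varepsilon_s)_{s\le t}$ and $\varepsilon_{t+g+1}$ and the product of their laws.

**Assumption 1.**

(a) $\{\varepsilon_t\}$ is strictly stationary, has mean zero, and is independent of $(\{\lambda_t\},A,C)$. Also, $T\beta(g)\to0$.

(b) $E\exp(\varepsilon_{i,t}^2/K)\le2$ for all $i$, and $\Sigma\succeq K^{-1}I$.

(c) For every $r\times N$ matrix $V$ with $V\Sigma V'=I_r$, the vector $V\varepsilon_t$ has a density bounded by $K$.

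Part (a) holds with $g=0$ under serial independence. If $\beta(g)\le KN^Ke^{-g/K}$, a gap of order $\log(NT)$ suffices. Part (b) allows the largest eigenvalue of $\Sigma$ to be of order $N$. Part (c) holds for Gaussian vectors. It also holds for linear transformations of independent standardized variables with uniformly bounded densities (Rudelson and Vershynin, 2015).

When $F\ge1$, define
$$S_\lambda=\frac1n\sum_{t=1}^n(\lambda_t-\bar\lambda)(\lambda_t-\bar\lambda)',\qquad L^2=(\lambda_{T+1}-\bar\lambda)'S_\lambda^{-1}(\lambda_{T+1}-\bar\lambda),$$
and let $s^2$ be the smallest eigenvalue of $S_\lambda$. Let $\rho$ be the largest radius such that, for every $j\in\mathcal E$ and every unit $i$, the ball of radius $\rho$ around $\mu_j$ lies in $\operatorname{conv}\{\mu_l:l\ne i\}$. Set $\rho=0$ if there is no such radius. When $F=0$, set $s=\infty$ and omit the next assumption.

**Assumption 2.** (a) $S_\lambda$ is nonsingular and $L=O_p(1)$. (b) $1/\rho=O_p(1)$.

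Part (a) says that the post-treatment factors are not extreme relative to their earlier variation. It holds for polynomial trends and for $\mathcal I(1)$ factors with a nondegenerate Brownian limit. In both cases $1/s=O_p(T^{-1/2})$. Part (b) replaces Condition CO. Unaffected units may lie outside the hull of the others and have nonstationary residuals.

The last assumption is used only for the second threshold.

**Assumption 3.** $\Pr(j\in\mathcal E\mid\{\lambda_t\})\le Kk/N$ for every unit $j$.

This is an overlap condition. It allows selection on loadings and variances, and it allows the affected units to be neighbors. For example, it holds if the treated unit is drawn with probabilities of order $1/N$ and spillovers reach its neighbors in a graph of bounded degree.

### 3.2 The main result

Two observable quantities govern the second stage. One is $\hat\phi$, the smallest eigenvalue of $A'\hat MA$, which CD recommend reporting. The other is
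$$\hat\kappa=\max_{\|\theta\|=1}\|\hat G'C'\theta\|_1 .$$

**Lemma 1.** *If $\hat\phi>0$, then $1/2\le\hat\kappa\le(N/\hat\phi)^{1/2}$. If $1/\hat\phi=O_p(1)$ and Assumptions 1(a) and 3 hold, then $\hat\kappa=O_p(k)$, whatever the value of $N$.*

Let $\mathcal F$ be generated by $A$, $C$, $\{\lambda_t\}$ and $\varepsilon_1,\dots,\varepsilon_n$. Unit and time effects cancel in the fit, so the weights and residuals are $\mathcal F$-measurable. Put
$$\hat V=\hat W\Sigma\hat W',\qquad \delta_T=\sqrt{(g+1)(\log N)/T}.$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1/\hat\phi=O_p(1)$, and one of the following is true:*

1. *$(g+1)N/T\to0$ and $\sqrt N/s\to_p0$;*
2. *Assumption 3 holds, $k\delta_T\to0$ and $k/s\to_p0$;*
3. *$\hat\kappa(\delta_T+1/s)\to_p0$.*

*Then:*

*(a) On an extended probability space there is a copy $\varepsilon^\circ$ of $\varepsilon_{T+1}$, independent of $\mathcal F$, such that*
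$$\hat V^{-1/2}(C\hat\alpha-C\alpha-\hat W\varepsilon^\circ)\to_p0,\qquad E[\hat W\varepsilon^\circ\mid\mathcal F]=0.$$

*(b) Uniformly over convex Borel sets $S\subset\mathbb R^r$,*
$$\Pr(C\hat\alpha-C\alpha\in S\mid\mathcal F)-\frac1n\sum_{t=1}^n1\{C\hat G\hat u_t\in S\}\to_p0.$$

*(c) Under $H_0$, $\Pr(P>\hat q\mid\mathcal F)\to_p\tau$. In particular, $\Pr(P>\hat q)\to\tau$.*

Part (a) is the counterpart of CD's Theorem 1. The leading term has conditional mean zero even though $\hat W$ need not converge. In case 2 with bounded $k$ we have $\hat V=O_p(1)$, so the remainder vanishes without normalization. Parts (b) and (c) are the counterpart of their Theorem 3. Taking $S$ to be a shifted ellipsoid shows that the power curve can also be estimated from pre-treatment data.

**Remarks:**

1. For stationary panels and for $\mathcal I(1)$ factors, the conditions on $s$ follow from the others. With bounded $g$, case 1 is then $N=o(T)$ and case 2 is $k^2\log N=o(T)$.
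2. Case 2 has a nonrandom reading. Take a list of candidate structures in which each unit is affected in at most a fraction $Kk/N$ of the entries, and apply the theorem to a uniform draw. By part (c), the size is $\tau+o(1)$ for all but a vanishing fraction of the list.
3. Case 3 suggests reporting $\hat\kappa\delta_T$ alongside $\hat\phi$. Theorem 3 below shows that $\hat\phi$ alone does not detect failure.

### 3.3 The exact factor model as an example

More can be said when all common factors, stationary or not, are placed in $\lambda_t$.

**Condition EF** (large exact factor model). $\Sigma$ is diagonal, $\max_i\|\mu_i\|\le K$, and $N\to\infty$. Both $k$ and the dimension of $\gamma$ are fixed.

**Theorem 2.** *Suppose Assumptions 1–3 and Condition EF hold, and $\delta_T\to0$. Then*
$$A'\hat MA\to_pI,\qquad \|\hat\alpha-\alpha-AA'\varepsilon_{T+1}\|\to_p0,$$
*and conclusions (a)–(c) of Theorem 1 hold. If the $\varepsilon_t$ are serially independent and $g=0$, the leave-one-out test also has asymptotic size $\tau$.*

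Invertibility is now a conclusion, and there is no condition on $s$. Subject to Assumption 2(a), the factors may be weak, nearly integrated or subject to breaks, and they may shift at the treatment date. When each affected unit has its own effect parameter, the theorem gives $\hat\alpha_j-\alpha_j=\varepsilon_{j,T+1}+o_p(1)$ for $j\in\mathcal E$. This is the error left after subtracting the true fixed effects and common component.

## 4 Discussion

### 4.1 Sharpness of the thresholds

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\tau/2)$.

**Theorem 3.** *Let $c>0$, $g=0$ and $r=\Xi=1$. Each of the following occurs in a sequence of models with $F=0$ and i.i.d. Gaussian $\varepsilon_t$, in which $H_0$ and Assumption 1 hold and $\hat\phi\ge1$.*

*(a) $N/T\to c$, two units are affected, and*
$$\Pr(P>\hat q)\to2\Phi\left(-z\sqrt{\frac{81+8c}{81+44c+4c^2}}\right)>\tau.$$

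*(b) $(\log N)/T\to c$, Assumption 3 holds with $k=1$, and $\Pr(P>\hat q)\to1$.*

Thus neither growth condition on $N$ can be relaxed, and overlap cannot be dropped from case 2. In part (a), half of the units use the two affected units as donors. Each equation is overfitted only slightly, but the second stage adds the errors together. At the five percent level, the limiting size is about $0.10$ for $c=1$ and $0.41$ for $c=10$. It tends to one as $c$ grows.

### 4.2 Comparison with alternative approaches

The extension proposed by CD requires $\sqrt N\|\hat B-B\|_{\rm op}\to_p0$, where $B$ contains the population weights. Suppose all outcomes are independent standard normal, $g=0$, $N\ge2T$ and $\log N=o(T)$. The population weights are uniform. By Lemma S.1, the fit for unit 1 is imperfect with probability approaching one. The demeaned paths of its active donors then lie on a hyperplane in a space of dimension $T-1$, so there are at most $T-1$ of them. Hence
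$$N\|\hat B-B\|_{\rm op}^2\ge N\Big(\|\hat b_1\|^2-\frac1{N-1}\Big)\ge\frac N{T-1}-\frac N{N-1}\ge1-o(1).$$
The proposed condition fails. Theorem 2 nevertheless applies, since by symmetry a fixed affected set is equivalent to a uniformly drawn one.

When each affected unit has its own parameter, the second stage of Di Stefano and Mellace (2024) replaces $\hat G$ by $A(I-A'\hat BA)^{-1}A'$. The proof of case 3 applies unchanged. If the inverse has norm $O_p(1)$, then $\hat\kappa=O_p(\sqrt k)$. The $P$-test for that estimator therefore tolerates $\log N=o(T)$ without overlap when $k$ and $g$ are bounded. The first threshold is a cost of pooling all $N$ equations.

### 4.3 Limitations

For fixed $N$, our assumptions and CD's are not nested. We drop consistency and Condition CO. In exchange we impose mixing, tail and density bounds, interior loadings for the affected units, and independence between $\lambda_t$ and $\varepsilon_t$. Under serial dependence in $\varepsilon_t$ our results require the gap, and we do not claim that the factor $g+1$ is sharp. The leave-one-out test is covered only by Theorem 2.

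# Supplement

## S.1 Auxiliary Results

For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x'y/n$ and $\|x\|_n^2=\langle x,x\rangle$. Let $Y$, $Z$ and $\Lambda$ have rows $Y_t'$, $\varepsilon_t'$ and $(\lambda_t-\bar\lambda)'$ for $t\le n$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $\Lambda$. Put $\bar z=\max_j\|Ze_j\|_n$.

The residual path $\hat U_i=(\hat u_{i,1},\dots,\hat u_{i,n})'$ has mean zero and satisfies
$$(I-\Pi)\hat U_i=(I-\Pi)Z(e_i-\hat b_i). \tag{S.1}$$

We use three standard results.

* **Maximal inequalities** (Boucheron et al., 2013, Section 2.5). Let $\xi_1,\dots,\xi_m\in\mathbb R^p$ be independent and centered. If their coordinates are uniformly sub-Gaussian, then $E\|\sum q_t\xi_t\|_\infty\lesssim\|q\|\sqrt{\log 2p}$. If they are uniformly sub-exponential, then $E\|\sum\xi_t\|_\infty\lesssim\sqrt{m\log 2p}+\log 2p$.
* **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. $\xi_t$, independent random signs $\sigma_t$, and a 1-Lipschitz $f$ with $f(0)=0$,
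$$E\sup_w\Big|\sum_t\{f(w'\xi_t)-Ef(w'\xi_t)\}\Big|\le4E\sup_w\Big|\sum_t\sigma_tw'\xi_t\Big|.$$
* **Uniformity over convex sets** (Ranga Rao, 1962, Theorem 4.2). Weak convergence on $\mathbb R^r$ to a law with a density is uniform over convex Borel sets.

**Lemma S.1.** *Suppose Assumption 1(a)–(b) holds and $\delta_T\to0$.*

*(a) The entries of $Z'Z/n-\Sigma$ are uniformly $O_p(\delta_T)$. Hence $\bar z=O_p(1)$.*

*(b) For nonrandom $x_T$, take either $\mathcal V=\{w:w'\Sigma w\le x_T^2\}$ and $R_T=x_T\sqrt{(g+1)N/T}$, or $\mathcal V=\{w:\|w\|_1\le x_T\}$ and $R_T=x_T\delta_T$. Then*
$$\sup_{w\in\mathcal V}\|\Pi Zw\|_n+\sup_{w\in\mathcal V}\Big|\frac1n\sum_{t=1}^ne^{\mathrm iw'\varepsilon_t}-Ee^{\mathrm iw'\varepsilon_1}\Big|=O_p(R_T).$$

**Proof.** Since $\delta_T\to0$, we have $n/T\to1$. Split the periods into residue classes modulo $g+1$. By induction, the joint law of a class of size $m$ is within $m\beta(g)$ of the i.i.d. law in total variation. By maximal coupling (Berbee, 1979), we may therefore assume that each class is i.i.d., at a total cost of $n\beta(g)\to0$ in probability. We need no independence between classes.

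For (a), apply the sub-exponential inequality to the centered products $\varepsilon_{i,t}\varepsilon_{j,t}$ in each class. Summing over classes and dividing by $n$ gives $O(\delta_T+\delta_T^2)$.

For (b), fix $q\in\mathbb R^n$ and let $q^{(h)}$ be its restriction to class $h$. Then
$$E\sup_{w\in\mathcal V}\Big|\sum_tq^{(h)}_tw'\varepsilon_t\Big|\lesssim\|q^{(h)}\|R_T\sqrt{T/(g+1)}. \tag{S.2}$$
For the ellipsoid, this follows from $E\|\sum_tq_t^{(h)}\Sigma^{-1/2}\varepsilon_t\|^2=N\|q^{(h)}\|^2$. For the $\ell_1$ ball, it is the sub-Gaussian inequality.

Since $\sum_h\|q^{(h)}\|\le\sqrt{g+1}\,\|q\|$, the bounds (S.2) sum to $O(\|q\|R_T\sqrt T)$. Condition on the factors and apply this to an orthonormal basis of the range of $\Pi$, which has $F+1$ elements. This bounds the first supremum. For the second, apply symmetrization and contraction to $\sin$ and $\cos-1$ within each class. Then use (S.2) with $q_t=\sigma_t/n$. ∎

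Call unit $i$ *relevant* if $(I-\hat B)_{ij}\ne0$ for some $j\in\mathcal E$. If $i$ is not relevant, then row $i$ of $(I-\hat B)A$ is zero, and so is column $i$ of $\hat G$. Put $\psi_i=\Lambda'\hat U_i/n$.

**Lemma S.2.** *(a) If $(I-\hat B)_{ij}\neq0$, then $\langle\hat U_i,Y(w-e_j)\rangle\le0$ for every $w\in\mathcal W^{(i)}$.*

*(b) If $F\ge1$, $\rho>0$ and $i$ is relevant, then $\|\psi_i\|\le2\bar z\|\hat U_i\|_n/\rho$. If also $\rho s\ge4\bar z$, then $\|\Pi\hat U_i\|_n\le8\bar z^2/(\rho s)$.*

**Proof.** The first-order condition for $\hat b_i$ is
$$\langle\hat U_i,Yw\rangle\le\langle\hat U_i,Y\hat b_i\rangle\quad\text{for all }w\in\mathcal W^{(i)}, \tag{S.3}$$
with equality at $w=e_j$ whenever $\hat b_{ij}>0$. Also $\langle\hat U_i,Ye_i\rangle=\langle\hat U_i,Y\hat b_i\rangle+\|\hat U_i\|_n^2$. These facts give (a).

For (b), we may assume $\psi_i\ne0$. Take $j\in\mathcal E$ with $(I-\hat B)_{ij}\ne0$. By the definition of $\rho$, some $w\in\mathcal W^{(i)}$ satisfies $\mu'w=\mu_j+\rho\psi_i/\|\psi_i\|$. Part (a) and (1) give
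$$0\ge\rho\|\psi_i\|+\langle\hat U_i,Z(w-e_j)\rangle\ge\rho\|\psi_i\|-2\bar z\|\hat U_i\|_n.$$
This is the first bound. Next, $\|\Pi\hat U_i\|_n^2=\psi_i'S_\lambda^{-1}\psi_i$, and $\|\hat U_i\|_n\le\|\Pi\hat U_i\|_n+2\bar z$ by (S.1). Therefore
$$\|\Pi\hat U_i\|_n\le\frac{2\bar z}{\rho s}\big(\|\Pi\hat U_i\|_n+2\bar z\big),$$
which gives the second bound. ∎

**Lemma S.3.** *Let $Q_T$ and $Q_T'$ be random probability measures on $\mathbb R^r$. Suppose the density and second moment of $Q_T$ are bounded by a constant. If the two characteristic functions differ by $o_p(1)$ at each point, then $Q_T(S)-Q'_T(S)\to_p0$ uniformly over convex Borel sets $S$.*

**Proof.** Integrate the absolute difference of the characteristic functions against a Gaussian density. By bounded convergence, the integral is $o_p(1)$. It therefore suffices to treat nonrandom sequences along which it vanishes.

Every subsequence has a further subsequence along which the difference vanishes almost everywhere and $Q_T$ converges weakly to some $Q$. The limit has a bounded density. The characteristic functions of $Q_T'$ then converge almost everywhere to that of $Q$. By Fourier inversion and Scheffé's lemma, every Gaussian smoothing of $Q_T'$ converges to the same smoothing of $Q$. Thus $Q'_T$ also converges weakly to $Q$. Apply Ranga Rao's theorem to both sequences. ∎

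**Lemma S.4.** *Suppose Assumptions 1 and 2(a) hold, $\Pr(\hat\phi>0)\to1$, and*
$$\hat D:=\max_{\|\theta\|=1}\sum_i|(\hat G'C'\theta)_i|\,\|\Pi\hat U_i\|_n\to_p0.$$
*If $(g+1)N/T\to0$ or $\hat\kappa\delta_T\to_p0$, then conclusions (a)–(c) of Theorem 1 hold. Conclusion (a) does not use Assumption 1(c).*

**Proof.** Since $\hat WA=CA$,
$$\|\hat W'\theta\|\ge\|A'\hat W'\theta\|=\|\theta\|. \tag{S.4}$$
Hence $\hat V\succeq K^{-1}I$. The rows of $I-\hat B$ have $\ell_1$ norm 2, so (S.4) also gives $\hat\kappa\ge1/2$. Thus $\delta_T\to0$ in both cases.

Fix $\theta\in\mathbb R^r$, and put $h=\hat G'C'\hat V^{-1/2}\theta$ and $w=(I-\hat B)'h$. Then
$$w'\Sigma w=\|\theta\|^2,\qquad\|w\|_1\le2\sqrt K\|\theta\|\hat\kappa.$$
In either case, with probability approaching one, $w$ belongs to a nonrandom class $\mathcal V$ of Lemma S.1 with $R_T\to0$.

For $t\le n$ and $t=T+1$, write
$$w'(Y_t(0)-\bar Y)=w'\varepsilon_t+\Delta_t,\qquad\Delta_t=(\lambda_t-\bar\lambda)'\mu'w-w'\bar\varepsilon.$$
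The vector $\Delta=(\Delta_1,\dots,\Delta_n)'$ lies in the range of $\Pi$, and $\sum_ih_i\hat U_i=Zw+\Delta$. Applying $\Pi$ gives
$$\|\Delta\|_n\le\sqrt K\|\theta\|\hat D+\|\Pi Zw\|_n=o_p(1).$$
The two components $\Lambda\mu'w$ and $(w'\bar\varepsilon)\mathbf 1$ of $\Delta$ are orthogonal. By Cauchy–Schwarz,
$$|\Delta_{T+1}|\le(L+1)\|\Delta\|_n=o_p(1),$$
where $L=0$ if $F=0$.

Since $T+1=n+g+1$, maximal coupling gives a copy $\varepsilon^\circ$ independent of $\mathcal F$ with $\Pr(\varepsilon^\circ\ne\varepsilon_{T+1})\le\beta(g)$. Together with (2), this proves (a).

Let $Q_T$ be the conditional law of $\hat V^{-1/2}\hat W\varepsilon^\circ$ given $\mathcal F$. It has mean zero, identity covariance and density at most $K$. Compare it with two other laws:

* the empirical law of $\hat V^{-1/2}C\hat G\hat u_t$;
* the conditional law of $\hat V^{-1/2}(C\hat\alpha-C\alpha)$ given $\mathcal F$.

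At $\theta$, each characteristic function is within $o_p(1)$ of that of $Q_T$. For the first, use Lemma S.1(b) and $\|\Delta\|_n=o_p(1)$. For the second, use part (a). Lemma S.3 now gives (b), because invertible linear maps preserve convexity.

Finally, let $H$ be the distribution function of $x'\hat V^{1/2}\Xi\hat V^{1/2}x$ for $x\sim Q_T$. It is continuous. The sublevel sets of this quadratic form are convex, so $H$ is uniformly within $o_p(1)$ of the empirical distribution function defining $\hat q$. Under $H_0$, it is also uniformly within $o_p(1)$ of $\Pr(P\le\cdot\mid\mathcal F)$. The first fact gives $H(\hat q)\to_p1-\tau$, and the second then gives (c). ∎

## S.2 Proofs of the Main Results

**Proof of Lemma 1.** The lower bound was obtained from (S.4). For a unit vector $\theta$,
$$\|\hat G'C'\theta\|^2=\theta'CA(A'\hat MA)^{-1}A'C'\theta\le1/\hat\phi,$$
which gives the upper bound.

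Next, $\hat G'C'\theta=(I-\hat B)x$ for $x=A(A'\hat MA)^{-1}A'C'\theta$. This vector is supported on $\mathcal E$ and has norm at most $1/\hat\phi$. Hence
$$|(\hat G'C'\theta)_i|\le\hat\phi^{-1}\omega_i,\qquad\omega_i:=\sum_{j\in\mathcal E}|(I-\hat B)_{ij}|. \tag{S.5}$$
Given the factors, $\mathcal E$ is independent of $\hat B$. Each row of $I-\hat B$ has $\ell_1$ norm 2, so Assumption 3 gives
$$E\omega_i\le2Kk/N\quad\text{for every }i. \tag{S.6}$$
Sum over $i$ and use Markov's inequality. ∎

**Proof of Theorem 1.** By Lemma 1, case 2 implies case 3. In all three cases $\delta_T\to0$, $\hat\kappa/s\to_p0$ and $1/s\to_p0$. If $F=0$, then $\hat D=0$. Otherwise $\rho s\ge4\bar z$ with probability approaching one. Only relevant units contribute to $\hat D$, so Lemma S.2 gives
$$\hat D\le8\bar z^2\hat\kappa/(\rho s)\to_p0.$$
Apply Lemma S.4. ∎

**Proof of Theorem 2.** Partition the ball of radius $K$ in $\mathbb R^F$ into $O(\zeta^{-F})$ cells of diameter at most $\zeta$. Call a unit *isolated* if its cell contains the loadings of fewer than $\zeta^{-2}$ other units. Let $\zeta\to0$ slowly enough that the number of isolated units is $o(N)$.

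For relevant $i$ and any $w\in\mathcal W^{(i)}$, (S.3) gives
$$\|\hat U_i\|_n^2\le\langle\hat U_i,Y(e_i-w)\rangle=\psi_i'(\mu_i-\mu'w)+\langle\hat U_i,Z(e_i-w)\rangle.$$
By the first bound of Lemma S.2(b),
$$\|\hat U_i\|_n\le(2\bar z/\rho)\|\mu_i-\mu'w\|+\|Z(e_i-w)\|_n, \tag{S.7}$$
where the first term is absent if $F=0$. In particular, $\|\hat U_i\|_n=O_p(1)$ uniformly over relevant units.

If $i$ is relevant and not isolated, take $w$ uniform on the other members of its cell. Then $\|\mu_i-\mu'w\|\le\zeta$ and $\|w\|\le\zeta$. Lemma S.1(a) and (S.7) give $\|\hat U_i\|_n^2\le\Sigma_{ii}+o_p(1)$. On the other hand, (S.1), Lemma S.1 and the diagonality of $\Sigma$ give
$$\|\hat U_i\|_n^2=\|\Pi\hat U_i\|_n^2+\Sigma_{ii}+\hat b_i'\Sigma\hat b_i+o_p(1).$$
Both remainders are uniform in $i$. Thus $\|\Pi\hat U_i\|_n+\|\hat b_i\|=o_p(1)$ uniformly over relevant units that are not isolated.

By (S.6), $\sum_i\omega_i=O_p(1)$, while the sum over isolated units is $o_p(1)$. Also $\omega_i=0$ unless $i$ is relevant. Therefore
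$$\sum_i\omega_i\big(\|\Pi\hat U_i\|_n+\|\hat b_i\|\big)=o_p(1). \tag{S.8}$$

For $j\in\mathcal E$, put $x=(I-\hat B)e_j$, so that $\hat Me_j=x-\sum_ix_i\hat b_i$. Both $\|x-e_j\|^2=\sum_i\hat b_{ij}^2$ and $\|\sum_ix_i\hat b_i\|$ are at most $\sum_i\omega_i\|\hat b_i\|$. Hence $\|\hat MA-A\|\to_p0$ and $A'\hat MA\to_pI$. Now (S.5) and (S.8) give $\hat\kappa=O_p(1)$ and $\hat D\to_p0$, so Lemma S.4 yields conclusions (a)–(c).

Apply conclusion (a) with $C=A'$. In that case $\|\hat W-A'\|\to_p0$. Since $\Sigma$ is diagonal with bounded entries, $\hat V=O_p(1)$ and $(\hat W-A')\varepsilon^\circ\to_p0$. As $\Pr(\varepsilon^\circ\ne\varepsilon_{T+1})\to0$, the expansion of $\hat\alpha$ follows.

For the leave-one-out test, draw $t$ uniformly from $\{1,\dots,T\}$. Treat it as the post-treatment period, with zero effect, and fit on the other $T-1$ periods. The usual deletion formula bounds the corresponding $L^2$ by $T\Pi_{tt}/(1-\Pi_{tt})$. This is $O_p(1)$ because $\operatorname{tr}\Pi=F+1$. The errors are i.i.d., so the expansion just proved applies to the rearranged panel. Averaging over $t$ gives
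$$\frac1T\sum_{t=1}^T\min\big\{1,\|C\hat G^{(t)}\hat u_t^{(t)}-CAA'\varepsilon_t\|\big\}\to_p0.$$
Let $Q_T$ be the law of $CAA'\varepsilon_1$ given $(A,C)$. It has bounded density and second moment. By the last display and the law of large numbers, Lemma S.3 applies to $Q_T$ and the leave-one-out empirical law. By the expansion, it also applies to $Q_T$ and the conditional law of $C\hat\alpha-C\alpha$. The last paragraph of the proof of Lemma S.4 then gives the size. ∎

**Proof of Theorem 3(a).**

*The model.* Put $\zeta=T^{-1/3}$, with $T$ large. In each period, draw independent standard normal variables $f,\xi_1,\xi_2$ and set $y_1=f+\xi_1$ and $y_2=f+\xi_2$. The remaining units, which we call controls, form $\lfloor cT/6\rfloor$ blocks of six. Within a block, indexed by $l$ modulo 6, the outcome is $x_l+(-1)^l\zeta f$. The Gaussian vectors $x$ are centered, independent across blocks and of $(f,\xi_1,\xi_2)$, and satisfy
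$$\operatorname{Cov}(x_l,x_{l'})=\cos\{(l-l')\pi/3\}+(1/2-2\zeta)1\{l=l'\}.$$
The cosine matrix is positive semidefinite, so Assumption 1 holds.

Take $A=(e_1-e_2)/\sqrt2$, which describes displacement from unit 2 to unit 1. Take $C=A'$ and $\gamma=d=0$. The first two entries of $(I-\hat B)(e_1-e_2)$ are $1+\hat b_{12}$ and $-(1+\hat b_{21})$, so $\hat\phi\ge1$.

All sample covariances are within $O_p(\delta_T)$ of their population values, uniformly. Here $\zeta^2=o(\delta_T)$ and $\delta_T=o(\zeta)$. All bounds below are uniform over units. We regard $\hat u_i$ as the linear form $(e_i-\hat b_i)'y$, and compute population moments with the weights held fixed.

*The fits for the controls.* For a control $i$ in position $l$, let $m_i$ be the average of its two cyclic neighbors and $D_i$ their difference. Put $u_i=y_i-m_i$. Up to $O(\zeta^2)$, the covariances of $u_i$ with the possible donors are as follows.

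| Donor | Covariance with $u_i$ |
|---|---|
| Positions $l\pm1$ | $\zeta$ |
| Positions $l\pm2$ | $-1/4$ |
| Position $l+3$ | $-1/2$ |
| Other blocks | $0$ |
| Units 1 and 2 | $2(-1)^l\zeta$ |

Also $\operatorname{Var}(u_i)\to1$ and $\operatorname{Var}(m_i)\to1/2$. The table shows that the covariance of $u_i$ and $u_j$ tends to zero for distinct even positions in the same block.

For odd $l$, regress $u_i$ on a constant and $D_i$. The slope is $O_p(\delta_T)$, so both neighbors receive positive weight. The residual has the same sample covariance $\zeta+O_p(\delta_T)$ with each neighbor. Its sample covariance with any other donor is at most $O_p(\delta_T)$.

For even $l$, put $p=(y_1+y_2)/2$ and $v=(y_1-y_2)/2$. Regress $u_i$ on a constant, $D_i$, $p-m_i$ and $v$. These three regressors are uncorrelated, with limiting variances $4$, $2$ and $1/2$. Their covariances with $u_i$ are $0$, $\zeta+O(\zeta^2)$ and $0$. The slopes are therefore
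$$O_p(\delta_T),\qquad\zeta/2+O_p(\delta_T),\qquad\hat d_i=O_p(\delta_T).$$
The two neighbors and units 1 and 2 all receive positive weight, and the weights on units 1 and 2 differ by $\hat d_i$. The residual has the same sample covariance $5\zeta/4+O_p(\delta_T)$ with each of these four donors. Its sample covariance with any other donor is at most $O_p(\delta_T)$.

In both cases, with probability approaching one, (S.3) holds with strict inequality for every unused donor. The regressions then give the unique synthetic control weights.

*The fits for units 1 and 2.* Suppose unit 1 puts weight $b$ on unit 2. Its population criterion is
$$1+(1-b)^2+b^2+\operatorname{Var}(\text{weighted sum of controls})+O(\zeta).$$
Uniform weights make the variance term vanish asymptotically. The sample criterion is uniformly within $O_p(\delta_T)$ of this expression. Hence $\hat b_{12}\to_p1/2$, and the fitted sum of controls has sample and population variance $o_p(1)$. Unit 2 is symmetric.

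It follows that $\hat Wy$ is proportional to
$$\ell=(1+\hat b_{12})\hat u_1-(1+\hat b_{21})\hat u_2-\sum_{i\text{ even}}\hat d_i\hat u_i=\tfrac92v-\sum_{i\text{ even}}\hat d_i\hat u_i+\text{remainder},$$
where the sums run over controls in even positions. The remainder has sample and population variance $o_p(1)$.

*The two variances.* From now on, work with the unconstrained regressions. For controls in even positions, put $\tilde u_i=\hat u_i+\hat d_iv$. This form involves only $p$ and the controls, which are independent of $v$. Let $\Omega$ be the population covariance matrix of the $\tilde u_i$, and $\hat\Omega$ the sample covariance matrix of the $\hat u_i$. Their dimension is $J\sim cT/2$.

The $3\times3$ diagonal blocks of $\Omega$ are $I+o_p(1)$. Its other entries are $O_p(\zeta^2)$, because each $\tilde u_i$ has coefficients $O_p(\zeta)$ on $f$ and $\xi_1+\xi_2$. The entries of $\hat\Omega-\Omega$ are $O_p(\delta_T)$. Consequently,
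$$\frac{\operatorname{tr}\Omega}{J}\to_p1,\qquad\frac{\|\Omega\|_F^2}{J}\to_p1,\qquad\|\Omega\|_{\rm op}=O_p(T^{1/3}),\qquad\sum_{i,j}|\Omega_{ij}|=O_p(T^{4/3}).$$

Condition on the path of $v$ and on the residuals from regressing $p$ and the controls on a constant and $v$. By the Frisch–Waugh theorem, this fixes the coefficients of the $\tilde u_i$, and hence $\Omega$ and $\hat\Omega$. Also, $\hat d_i$ is the slope from regressing $\tilde u_i$ on a constant and $v$. Gaussian regression slopes are independent of the residuals, so conditionally
$$\hat d\sim\mathcal N\big(0,\Omega/(T\hat\sigma_v^2)\big),$$
where the sample variance $\hat\sigma_v^2$ of $v$ tends to $1/2$.

For a symmetric matrix $S$ fixed by this conditioning, $\hat d'S\hat d$ has conditional mean $\operatorname{tr}(S\Omega)/(T\hat\sigma_v^2)$. Its conditional standard deviation is $O_p(T^{-2/3}\|S\|_F)$. For $S=I$ and $S=\Omega$, the mean tends to $c$ and $\|S\|_F=O_p(\sqrt T)$. For $S=\hat\Omega-\Omega$, the mean and standard deviation are both $O_p(\delta_TT^{1/3})=o_p(1)$. Hence
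$$\hat d'\hat d\to_pc,\qquad\hat d'\Omega\hat d\to_pc,\qquad\hat d'\hat\Omega\hat d\to_pc.$$

In the sample, each of these $\hat u_i$ is uncorrelated with $v$. The sample variance of $\ell$ therefore tends to $81/8+c$. For the population variance, write
$$\ell=(9/2+\hat d'\hat d)v-\sum_{i\text{ even}}\hat d_i\tilde u_i+\text{remainder}.$$
The limit is $(9/2+c)^2/2+c$. The ratio of the sample variance to the population variance thus tends to $(81+8c)/(81+44c+4c^2)$.

*The size.* The weights depend only on the sample covariance matrix. By Gaussian rotation invariance, given that matrix, the demeaned path of $\ell$ is uniform on a sphere in $\mathbf 1^\perp$. Hence $\hat q$ divided by the sample variance of $\hat WY_t$ tends to $z^2$ in probability. The vector $Y_{T+1}-\bar Y$ is $\mathcal N(0,(1+1/T)\Sigma)$ and is independent of the demeaned sample. The stated limit follows from (2). ∎

**Proof of Theorem 3(b).** Let $N=4\lceil e^{cT}\rceil$ and $a=\sqrt{c/6}$. All outcomes are independent centered normal variables. Two groups of $N/4$ units have variance one, and the other $N/2$ units have variance $a^2/4$. Draw $j$ uniformly from the latter, and take $A=C'=e_j$ and $\gamma=d=0$. Assumptions 1 and 3 hold, and $\hat\phi\ge1$.

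The demeaned path $x$ of a unit with variance one is standard normal in $\mathbf 1^\perp$. Put $b=2a+3$. For any unit vector $\theta\in\mathbf 1^\perp$ and large $T$,
$$\Pr\big(\theta'x\ge2a\sqrt T,\ \|x\|\le b\sqrt T\big)\ge e^{-3a^2T}=e^{-cT/2}.$$
To see this, require $\theta'x\in[2a\sqrt T,2a\sqrt T+1]$ and require the orthogonal component to have norm at most $2\sqrt T$.

The unit sphere has an $(a/b)$-net with at most $(3b/a)^T$ points. The probability that one of the two groups lacks such a path for some net point is at most
$$2(3b/a)^T\exp(-e^{cT/2})\to0.$$
Outside this event, for every unit vector $\theta\in\mathbf 1^\perp$, each group contains a path with $\theta'x\ge a\sqrt T$.

With probability approaching one, the demeaned path of unit $j$ has norm less than $a\sqrt T$. Suppose some relevant $i$ had $\hat U_i\ne0$. Take $\theta=\hat U_i/\|\hat U_i\|$ and a group that does not contain $i$. Some unit $l$ in that group satisfies $\langle\hat U_i,Y(e_l-e_j)\rangle>0$, which contradicts Lemma S.2(a).

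Thus $\hat G\hat u_t=0$ for every $t\le T$, and $\hat q=0$. Since $\hat We_j=1$ and $\Sigma$ is positive definite, $P>0$ almost surely. The test rejects with probability approaching one. ∎
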